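# What team sizes reveal about repeated collaboration: a dichotomy for sparse mean-field models with reinforcement below one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Academic collaboration is commonly measured by indices that count the authors of each paper and ignore who they are. We determine what such counts can reveal, over one career, about the way an author returns to earlier co-authors. We work with the large-pool limit of the dynamic mean-field model of Mukherjee, Sadhukhan and Chatterjee. The mean number of new co-authors per paper is assumed to be bounded above and below. A co-author with $k$ joint papers joins paper $n$ with a probability that is bounded away from one and is at most $(\gamma k+K)/n$, where $\gamma<1/2$. Subject to this, the probability may depend arbitrarily on that co-author's history. We prove that the team-size sequences of two such models have equivalent laws if their covariance matrices differ by a square-summable array, and singular laws otherwise. This dichotomy fails at $\gamma=1/2$. For probabilities of the form $f(k)/(n+\tau)$, what can be learned consistently reduces to the mean team size and one explicit curve. Every affine $f$ with slope in $[0,1/2)$ has a non-monotone twin that no test can consistently distinguish from it. Among functions that increase up to some point and are affine with such a slope afterwards, $f$ is identified once an explicit null set is removed. On closed parameter balls avoiding that set, the minimax rate from $T$ papers is $(\log T)^{-1/2}$.

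## 1. Introduction

Much of the evidence on scientific collaboration comes from counting authors. The collaborative index (Lawani, 1980), the degree of collaboration (Subramanyam, 1983) and the collaborative coefficient (Ajiferuke et al., 1988) are all functions of team sizes. They can be computed without deciding whether two names belong to the same person, and team sizes remain a standard benchmark for generative models (see, e.g., García-Castillo et al., 2026). Mukherjee, Sadhukhan and Chatterjee (2023) connected these indices to a mechanism. In their model, an author includes a colleague in her $n$-th paper with probability $F_n(k)$, where $k$ is the number of papers they already share. They computed expected indices and short-time covariances, and they estimated $F_n(k)$ from named data in a limit where teams grow in proportion to the pool of authors.

This leaves open how much of the mechanism the indices measure. We answer the question for one career with bounded mean team size, when reinforcement has slope below $1/2$ in the sense of condition (2.1). *The team sizes determine the expected overlaps between pairs of teams, up to a square-summable error, and they determine nothing else* (Theorem 4.1). The same criterion decides which sequences of alternatives can be detected in finite careers (Theorem 4.2). No smoothness, stationarity or Markov property is assumed, and the constant $1/2$ is sharp. The main step is to show that the optimal forecast of the next team size is linear up to a summable error, however nonlinear the hidden mechanism is (Theorem 4.3).

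For scale-invariant rules in this class, we then describe the equivalence classes explicitly. Mukherjee et al. report that the pull of past collaboration appears to reverse as joint papers accumulate. We construct rules with such a reversal whose team sizes have a law equivalent to that of a linear rule, or even of a flat one. In a piecewise family from which an explicit null set has been removed, the rule can be recovered, but the optimal error from $T$ papers is of order $(\log T)^{-1/2}$. With names, order $T^{-1/2}$ is attainable.

Our criterion is the one that Feldman (1958) and Hájek (1958) found for Gaussian sequences, although each of our observations is Poisson with bounded mean. Criteria of this kind are also known for product measures (Kakutani, 1948) and Poisson processes (Takahashi, 1990; Leskelä, 2024). The latter apply to our model when names are observed. Without names one sees a Poisson cluster process. Bogachev and Daletskii (2009) proved quasi-invariance for such processes, which is a different question from comparing two cluster laws. Attachment functions have been estimated from observed degrees by Gao et al. (2017) and Pham et al. (2021). Berti et al. (2015) proved limit theorems for the analogue of the average team size in an Indian buffet model. The closest result on rates is due to Bercu and Laulin (2021), who obtained the rate $(\log T)^{-1/2}$ for the memory parameter of the diffusive elephant random walk. There the memory is linear and observed, so the likelihood is explicit. Here the memory is hidden and nonparametric, and we know of no earlier equivalence criterion in this setting.

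Section 2 sets out the model and an estimator, and Section 3 relates them to the indices. Section 4 states the results and Section 5 discusses their limits. All proofs are in the appendices.

## 2. Set-up and methodology

### 2.1. The model

An author $a_0$ writes papers at the event times $E_1<E_2<\cdots$ of a Poisson process with intensity $\lambda(t)$, where $\int_0^\infty\lambda=\infty$. Her co-author sets $\mathcal C_1,\mathcal C_2,\ldots$ are independent of these times. We call $Y_n=\#\mathcal C_n$ the *team size*, and write $[n]=\{1,\ldots,n\}$.

The set $S=\{n:i\in\mathcal C_n\}$ of papers shared with a co-author $i$ is a *tie*. It is *born* at $\min S$, and its *count* is $m_n=\#(S\cap[n])$. Independently for each $s$, a $\mathsf{Poisson}(b_s)$ number of ties is born at $s$. Ties then evolve independently. Given its past, a tie born before $n$ contains $n$ with a probability $p_n(S)$ that depends only on $S\cap[n-1]$.

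Fix $\gamma\in(0,1/2)$ and $K\ge2$. A model is *admissible* if, for all $n$ and all histories,

$$
K^{-1}\le b_n\le K,\qquad p_n(S)\le\min\Big\{\frac{\gamma m_{n-1}+K}{n},\;1-\frac1K\Big\}.\tag{2.1}
$$

Thus $p_n$ may depend on the age of the tie and on the positions of all earlier joint papers. Independent hidden types, such as the success of a co-author, are also covered if (2.1) holds for every type, since $p_n$ is then a conditional average over types.

The case $p_n(S)=F_n(m_{n-1})$ is the limit of the model of Mukherjee et al. with a pool of $L\to\infty$ colleagues and $F_n(0)=b_n/L$. Indeed, each colleague appears in the first $T$ papers with probability at most $KT/L$. Poisson approximation therefore shows that the ties of the two models, restricted to $[T]$, are within $O(T^2/L)$ in total variation. Their worked example has slope $0.4/n$, and its large-pool counterpart is admissible.

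The ties form a Poisson process with intensity $\mu=\sum_s b_s\mu_s$, where $\mu_s$ is the law of a tie born at $s$. Hence

$$
\Sigma_{jn}:=\operatorname{Cov}(Y_j,Y_n)=\mu(j,n\in S)=\mathbb E\,\#(\mathcal C_j\cap\mathcal C_n),\qquad c_n:=\mathbb EY_n=\Sigma_{nn}.
$$

Let $P$ denote the law of $(Y_n)_{n\ge1}$. Primes will refer to a second model. For $T\le\infty$, define

$$
D_T^2=\sum_{j,n\le T}(\Sigma_{jn}-\Sigma'_{jn})^2 .
$$

### 2.2. Scale-invariant rules

A *rule* is a pair $(b,f)$ with $b>0$, $f:\mathbb N\to(0,\infty)$ and $\limsup_k f(k)/k<1/2$. It defines the model

$$
b_n=b,\qquad F_n(k)=\frac{f(k)}{n+\tau}\quad(k\ge1),
$$

where $\tau\ge0$ is any offset such that $f(k)<k+\tau$ for all $k$. This model is admissible for suitable $\gamma$ and $K$. It is a version, with Poisson arrivals, of the attachment scheme of Dereich and Mörters (2009). As they do, we compare it with a birth process in logarithmic time.

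Let $(Z_u)_{u\ge0}$ jump from $k$ to $k+1$ at rate $f(k)$, and let $\mathbb E_k$ denote expectation when $Z_0=k$. Put

$$
\pi_k=\prod_{j<k}\frac{f(j)}{1+f(j)},\qquad c=b\sum_{k\ge1}\pi_k,\qquad \psi(u)=\frac{\sum_k\pi_k\,\mathbb E_kf(Z_u)}{\sum_k\pi_k}.
$$

We call $\psi$ the *return curve*. Lemma A.7 shows that $c$ is the limiting mean team size, and that a co-author of paper $j$ appears on a later paper $n$ with probability close to $\psi(\log(n/j))/n$.

### 2.3. Estimation framework

For $d\ge0$, let $\mathcal F_d$ consist of the functions

$$
0<f(1)<\cdots<f(d),\qquad f(k)=\phi+\kappa(k-d-1)\quad(k>d),
$$

with $\phi>0$ and $0\le\kappa<1/2$. The members of $\mathcal F_0$ are the affine functions. Define

$$
H_k(z)=\frac{f(k)}{z-\kappa}\quad(k>d),\qquad H_k(z)=\frac{f(k)}{z+f(k)}\big(1+H_{k+1}(z)\big)\quad(k\le d),\tag{2.2}
$$

and, for $j\in[d]$,

$$
r_j=f(j)\Big(\sum_{k\le j}\pi_k\prod_{i=k}^{j-1}\frac{f(i)}{f(i)-f(j)}\Big)\Big(1+H_{j+1}(-f(j))\Big).\tag{2.3}
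$$

We call $f\in\mathcal F_d$ *regular* if no $r_j$ vanishes.

Let $\Theta$ be a closed ball, of positive radius, of parameters $\theta=(b,f(1),\ldots,f(d),\phi,\kappa)$ of rules with regular $f\in\mathcal F_d$ and a common offset. Write $H(z)=\int_0^\infty e^{-zu}\psi(u)\,du$ and

$$
\Phi(\theta)=\big(c,\,cH(1),\ldots,cH(2d+2)\big).
$$

From the first $T$ team sizes we compute their average $\bar Y$ and

$$
\hat W_z=\frac1{\log T}\sum_{j<n\le T}\frac{j^{z-1}}{n^z}(Y_j-\bar Y)(Y_n-\bar Y).
$$

The estimator $\hat\theta$ minimises the distance from $\Phi(\theta)$ to $(\bar Y,\hat W_1,\ldots,\hat W_{2d+2})$ over $\Theta$.

## 3. Indices for measuring collaboration

For a non-decreasing function $\varphi$, the generalised index $I_\varphi[s,t]$ of Mukherjee et al. is the average of $\varphi(Y_n+1)$ over the papers with $E_n\in[s,t]$. We set it to zero if there are none. The choices $\varphi(k)=k-1$, $\mathbb I(k\ge2)$ and $1-1/k$ give the three classical indices.

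Since $Y_n\sim\mathsf{Poisson}(c_n)$, the expectation of every index depends only on $\lambda$ and $(c_n)$. The same expectations arise if $\mathsf{Poisson}(c_n)$ strangers join paper $n$ and nobody ever returns. Any information about memory must therefore lie in the fluctuations of the indices.

All indices are functions of $(E_n,Y_n)_{n\ge1}$. Conversely, given the times, the collaborative index over short windows returns each $Y_n$. The times carry no information about the choice of co-authors. So observing all indices over all windows amounts to observing $(Y_n)$, and our impossibility results apply to every statistic built from them.

## 4. Theory

Below, $C$ and $\varepsilon$ are positive constants that may change from line to line. They depend only on $\gamma$ and $K$, and also on the rule or on $\Theta$ when one has been fixed.

### 4.1. The dichotomy

**Theorem 4.1.** *Consider two admissible models. If $D_\infty<\infty$, then $P$ and $P'$ are mutually absolutely continuous. If $D_\infty=\infty$, they are mutually singular. Moreover, whenever $D_T\ge1$, there is a test based on a linear or quadratic function of $Y_1,\ldots,Y_T$ whose two error probabilities sum to at most $C/D_T$.*

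The matrices $\Sigma$ and $\Sigma'$ are bounded and boundedly invertible (Lemma A.2). Thus $D_\infty<\infty$ is exactly the Feldman–Hájek condition for the Gaussian sequences with the same means and covariances. Equivalence and singularity pass to finite products, so the dichotomy also holds for any fixed number of independent careers.

**Theorem 4.2.** *For each $T$, take two admissible models, with $\gamma$ and $K$ not depending on $T$, and compute $D_T$ for this pair. The two sequences of laws of $(Y_1,\ldots,Y_T)$ are mutually contiguous if and only if $\sup_TD_T<\infty$. Their total variation distance tends to one if and only if $D_T\to\infty$.*

**Example (failure at $\gamma=1/2$).** Let $b_n=b'_n=1$. Let $F_n(k)=k/(2n)$, except that $F_n(1)=0$ for $n\ge3$, and let $F'_n(k)=0$ for all $k\ge1$. Both models satisfy (2.1) with $\gamma=1/2$ and $K=2$. The laws $P$ and $P'$ are neither equivalent nor singular.

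### 4.2. Forecasting team sizes

Let $\mathcal G_n=\sigma(Y_1,\ldots,Y_{n-1})$ and $\hat\ell_n=\mathbb E(Y_n\mid\mathcal G_n)$. Let

$$
\ell_n=c_n+\sum_{j<n}\beta_{nj}(Y_j-c_j)
$$

be the best affine predictor of $Y_n$ in mean square. Its coefficients depend only on $\Sigma$. We write $\mathrm{KL}$ for relative entropy.

**Theorem 4.3.** *In every admissible model,*

$$
\mathbb E(\hat\ell_n-\ell_n)^2\le Cn^{-1-\varepsilon}.\tag{4.1}
$$

*Further, for every square-integrable $\mathcal G_n$-measurable $g$,*

$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_n\mid\mathcal G_n)\,\big\|\,\mathsf{Poisson}(g\vee K^{-1})\big)\le Cn^{-1-\varepsilon}+C\,\mathbb E(g-\ell_n)^2.\tag{4.2}
$$

*In particular, $P$ has relative entropy at most $C$ with respect to the Poisson autoregression whose conditional means are $\ell_n\vee K^{-1}$.*

### 4.3. Identification of scale-invariant rules

**Theorem 4.4.** *Two rules, with any permitted offsets, give equivalent laws of team sizes if $(c,\psi)=(c',\psi')$, and singular laws otherwise.*

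The question of what can be learned thus becomes an inverse problem for the map $f\mapsto\psi$.

**Theorem 4.5.**

*(a) For each $d$, Lebesgue almost every member of $\mathcal F_d$ is regular. Two regular functions, possibly with different $d$, that have the same return curve are equal.*

*(b) Let $(b,f)$ be a rule with $f$ affine of slope $\kappa\in[0,1/2)$. There exist $a,b'>0$ such that the rule $(b',f')$ given by*

$$
f'(1)=a,\qquad f'(2)=1+2a,\qquad f'(k)=\frac{(a+\kappa)(2+3a)}{1+2a}+\kappa(k-3)\quad(k\ge3)
$$

*has a team-size law equivalent to that of $(b,f)$. It satisfies $f'(1)<f'(2)>f'(3)$.*

**Example.** Take $b=3/2$ and $f\equiv5/3$, so that all former co-authors are equally likely to return. Take $b'=8/5$ and $f'=(1,3,5/3,5/3,\ldots)$, so that a second joint paper triples the chance of another and a third lowers it again. This is the case $\kappa=0$, $a=1$. Both rules have $c=4$ and $\psi\equiv5/3$. Every almost sure statement about the indices under one rule also holds almost surely under the other.

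### 4.4. Asymptotic properties of the estimator

**Theorem 4.6.** *Let $\Theta$ be as in Section 2.3, and let $\vartheta$ be any one of the coordinates $f(1),\ldots,f(d),\phi,\kappa$. For all large $T$,*

$$
\frac{C^{-1}}{\sqrt{\log T}}\le\inf_{\tilde\vartheta}\sup_{\theta\in\Theta}\mathbb E_\theta|\tilde\vartheta-\vartheta|\le\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|\le\frac C{\sqrt{\log T}},
$$

*where the infimum is over all estimators based on $Y_1,\ldots,Y_T$.*

**Remark 4.7.** With names and a known offset, one can pool the estimator of Mukherjee et al. over papers. Divide the number of ties with $m_T>k$ by the exposure $\sum_{n\le T}\#\{\text{ties with }m_{n-1}=k\}/(n+\tau)$. The numerator is Poisson with mean asymptotic to $b\pi_{k+1}T$, by (A.9). Subtracting $f(k)$ times the exposure from it leaves a martingale of variance at most $bT$. The ratio therefore equals $f(k)+O_P(T^{-1/2})$.

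## 5. Conclusion

Under (2.1), the means and covariances of team sizes exhaust what one anonymous career can establish about the choice of co-authors. For scale-invariant rules they yield the mean team size and the return curve. This recovers regular rules at a logarithmic rate, and leaves some qualitatively different rules permanently confounded. In particular, a reversal of reinforcement cannot in general be established from the indices of one career.

Several cases remain open. We have not treated unbounded mean team sizes, dependence between ties, or a number of careers that tends to infinity. For $\gamma\ge1/2$, the example in Section 4.1 shows that a single tie can leave a permanent trace, so a classification would have to take a different form. We also do not know whether the return curve is injective on the set of all concave non-decreasing rules.

## Appendix A. Proofs of our main results

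Let $\Pi$ be the Poisson process of ties, and put $\mathcal I(\xi)=\sum_{S\in\Pi}\xi(S)-\int\xi\,d\mu$. We use two standard facts (Last and Penrose, 2017). The joint cumulant of $\mathcal I(\xi_1),\ldots,\mathcal I(\xi_r)$, for $r\ge2$, is $\int\prod_i\xi_i\,d\mu$. The Mecke formula states that

$$
\mathbb E\sum_{S\in\Pi}g(S,\Pi)=\int\mathbb E\,g(S,\Pi+\delta_S)\,\mu(dS).
$$

We write $u_t(n)=n^{-1}(n/t)^\gamma$, $\mathbf c=(c_n)$, and $a(S)=\sum_{n\in S}a_n$ for a vector $a$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.

### A.1. Moment estimates

For integers $t,k\ge1$, a *$(t,k)$-continuation* is a random set $B$ of integers greater than $t$ that contains $n$, given its past, with probability at most $(\gamma m_{n-1}+K)/n$. Here $m_n=k+\#(B\cap[n])$. Given its history up to $t$, the future of a tie with count $k$ is such a continuation.

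**Lemma A.1.** *For a $(t,k)$-continuation, an integer $r\ge1$, $n\ge t$, and distinct $n_1,\ldots,n_r>t$,*

$$
\mathbb E\,m_n^r\le C_rk^r(n/t)^{r\gamma},\qquad \mathbb P(n_1,\ldots,n_r\in B)\le C_rk^r\prod_iu_t(n_i).\tag{A.1}
$$

*Also, with $K_1=K(K+1)$,*

$$
\mu_s\big(S\cap(s,n]=\emptyset\big)\ge(s/n)^{K_1}\qquad(n\ge s).\tag{A.2}
$$

*Proof.* Let $x_n=m_n+K/\gamma$ and $x^{(r)}=x(x+1)\cdots(x+r-1)$. For $r\ge0$,

$$
\mathbb E\big(x_n^{(r)}\mid\text{past}\big)\le\Big(1+\frac{r\gamma}n\Big)x_{n-1}^{(r)},\qquad \mathbb E\big(\mathbf 1_B(n)\,x_n^{(r)}\mid\text{past}\big)\le\frac\gamma n\,x_{n-1}^{(r+1)}.
$$

Since $\prod_{t<j\le n}(1+r\gamma/j)\le(n/t)^{r\gamma}$, the first inequality gives the moment bound. For the second bound in (A.1), work backwards from $\max_i n_i$, using the second inequality at the times $n_i$ and the first at all other times. Finally, a tie with count one contains $j$ with probability at most $(K+1)/j$, and $1-p\ge e^{-Kp}$ for $0\le p\le1-1/K$. This gives (A.2). ∎

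**Lemma A.2.** *Let $a$ be a finitely supported vector, and let $\Delta$ be a finitely supported symmetric matrix with zero diagonal.*

*(a) We have $K^{-1}\le c_n\le C$, and $\Sigma_{jn}\le Cu_j(n)$ for $j<n$.*

*(b) There is a constant $C_0$ such that*

$$
C_0^{-1}\|a\|^2\le\sum_{s:\,a_s\ne0}b_s\int a(S)^2\,d\mu_s\le a^\top\Sigma a\le C_0\|a\|^2.
$$

*(c) We have $\operatorname{Var}\big((Y-\mathbf c)^\top\Delta(Y-\mathbf c)\big)\le C\|\Delta\|_{\rm HS}^2$.*

*Proof.* Define $U_{sn}=u_s(n)$ for $n>s$, $U_{ss}=1$, and $U_{sn}=0$ for $n<s$. The entries of $U$ lie in $[0,1]$, and $\|U\|\le C$ by Lemma B.1. By (A.1),

$$
\mu(A\subset S)\le C\sum_s\prod_{n\in A}U_{sn}\qquad(1\le\#A\le4).\tag{A.3}
$$

Summing over $s$ gives (a), because $2\gamma<1$. Part (a) and Lemma B.1 give the upper bound in (b). The middle inequality holds because $a^\top\Sigma a=\int a(S)^2d\mu$.

For the lower bound, fix an integer $M$ and let $G_s=\{S\cap(s,Ms]=\emptyset\}$. By (A.2), $\mu_s(G_s)\ge M^{-K_1}$. The $\mu_s$-mean of $a(S)$ given $G_s$ is $a_s+w_s$, where $|w_s|\le C\sum_{n>Ms}u_{Ms}(n)|a_n|$. By Lemma B.1 we can choose $M$, independently of $a$, so that $\|w\|\le\|a\|/2$. Jensen's inequality then bounds the sum in (b) from below by $K^{-1}M^{-K_1}\|a\|^2/4$.

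The variance in (c) equals

$$
2\operatorname{tr}(\Delta\Sigma\Delta\Sigma)+\int\Big(\sum_{j,n\in S}\Delta_{jn}\Big)^2d\mu .
$$

Part (b) handles the trace. In the integral we may replace the entries of $\Delta$ by their absolute values. Expand the square according to whether the two pairs share zero, one or two indices. By (A.3), the integral is at most a constant times

$$
\sum_s(U\Delta U^\top)_{ss}^2+\sum_{s,j}U_{sj}(U\Delta)_{sj}^2+\sum_{j,n}\Delta_{jn}^2(U^\top U)_{jn}\le C\|\Delta\|_{\rm HS}^2.\qquad∎
$$

The next lemma shows that linear forecasts give little weight to the distant past. It uses the conjugation argument of Combes and Thomas (1973).

**Lemma A.3.** *There is $\eta>0$ with the following property. Let $J\subset[n-1]$, and let $\Gamma$ be a symmetric matrix on $J$ with $0\le\Gamma_{ij}\le\Sigma_{ij}$ and smallest eigenvalue at least $1/(2C_0)$. If $0\le v_j\le\Sigma_{jn}$ and $\beta=\Gamma^{-1}v$, then*

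$$
\sum_{j\in J}(n/j)^{2\eta}\beta_j^2\le C/n.
$$

*Proof.* Fix $\eta_0>0$ with $\gamma+\eta_0<1/2$. For $\eta\le\eta_0$, let $W=\operatorname{diag}((n/j)^\eta)$. For $i<j$, the $(i,j)$ and $(j,i)$ entries of $W\Gamma W^{-1}-\Gamma$ are at most $C\eta\,u_i(j)(j/i)^{\eta_0}$ in modulus. By Lemma B.1 with exponent $\gamma+\eta_0$, this matrix has norm at most $C\eta$. Choose $\eta$ so that the norm is at most $1/(4C_0)$. Then $\|W\beta\|\le4C_0\|Wv\|$, and

$$
\|Wv\|^2\le Cn^{-2}\sum_{j<n}(n/j)^{2\gamma+2\eta}\le C/n.\qquad∎
$$

### A.2. Forecasts

*Proof of Theorem 4.3.* Set $p_n(S)=0$ for ties not born before $n$. Given the histories of all ties up to $n-1$, the mean of $Y_n$ is

$$
\Lambda_n=b_n+\sum_{S\in\Pi}p_n(S)=c_n+\mathcal I(p_n).
$$

Thus $\hat\ell_n=\mathbb E(\Lambda_n\mid\mathcal G_n)\ge K^{-1}$.

*Proof of (4.1).* The left side is at most $\operatorname{Var}Y_n\le C$, so we may take $n$ large. Let $\delta=1/(4K_1+8)$, $s_0=n^{1-\delta}$ and $J=\{j:s_0<j<n\}$. Divide the ties born before $n$ into three classes:

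- *old* ties are born at or before $s_0$;
- *heavy* ties are born in $J$ and have $m_{n-1}>n^\delta$;
- *light* ties are born in $J$ and have $m_{n-1}\le n^\delta$.

By (A.1) with $r$ large, $\mu(\text{heavy})\le C_rn^{1-r\delta(1-\gamma)}\le Cn^{-3}$.

For $i,j\in J$, put $\Gamma_{ij}=\mu(\text{light};\,i,j\in S)$ and $v_j=\int_{\rm light}\mathbf 1_S(j)\,p_n\,d\mu$. If $a$ is supported in $J$, Lemma A.2(b) gives

$$
a^\top\Gamma a\ge\big(C_0^{-1}-n\,\mu(\text{heavy})\big)\|a\|^2 .
$$

So Lemma A.3 applies to $\beta=\Gamma^{-1}v$. Let $\xi(S)=p_n(S)-\beta(S)$. This is a least squares residual on the light ties, so

$$
\int_{\rm light}\mathbf 1_S(j)\,\xi\,d\mu=0\quad(j\in J),\qquad \int_{\rm light}\xi^2d\mu\le\int p_n^2\,d\mu\le C\sum_{s<n}u_s(n)^2\le\frac Cn.\tag{A.4}
$$

Now $\Lambda_n-\mathcal I(\xi)$ is affine in $Y_1,\ldots,Y_{n-1}$, and $\ell_n$ is the projection of $\hat\ell_n$ on such affine functions. Hence

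$$
\mathbb E(\hat\ell_n-\ell_n)^2\le2\int_{\text{old or heavy}}\xi^2d\mu+2\,\mathbb E\Big[\mathbb E\big(\mathcal I(\xi\mathbf 1_{\rm light})\mid\mathcal G_n\big)^2\Big].\tag{A.5}
$$

Since $\xi^2\le2+2n\|\beta\|^2\le C$, heavy ties contribute $O(n^{-3})$. For old ties,

$$
\int_{\rm old}p_n^2\,d\mu\le C\sum_{s\le s_0}u_s(n)^2\le Cn^{-1-\delta(1-2\gamma)}.
$$

Split $\beta=\beta^-+\beta^+$ according as $j\le s_1$ or $j>s_1$, where $s_1=n^{1-\delta/2}$. Lemmas A.2(b) and A.3 give $\int\beta^-(S)^2d\mu\le Cn^{-1-\eta\delta}$. By (A.1) and the Cauchy–Schwarz inequality,

$$
\int_{\rm old}\beta^+(S)^2d\mu\le C\sum_{s\le s_0}\Big[\Big(\sum_{j>s_1}u_s(j)|\beta_j|\Big)^2+\sum_{j>s_1}u_s(j)\beta_j^2\Big]\le C\|\beta\|^2\Big(\frac{s_0}{s_1}\Big)^{1-2\gamma}.
$$

The first term in (A.5) is therefore $O(n^{-1-\varepsilon})$.

For the second term, restrict all ties and $Y$ to $[n-1]$. By (A.2), for each $j\in J$ the ties equal to $\{j\}$ have intensity at least $\sigma=K^{-1}n^{-K_1\delta}$. By Poisson thinning, $Y$ has the form required in Lemma B.2. For bounded $g$, the Mecke formula gives

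$$
\mathbb E\big[\mathcal I(\xi\mathbf 1_{\rm light})\,g(Y)\big]=\int_{\rm light}\xi(S)\big\{\mathbb Eg(Y+\mathbf 1_S)-\mathbb Eg(Y)\big\}\,\mu(dS).
$$

Apply Lemma B.2 to the signed measure $\xi\mathbf 1_{\rm light}\,\mu-(\int_{\rm light}\xi\,d\mu)\,\delta_\emptyset$. The term $A=\emptyset$ vanishes, and so do the terms with $\#A=1$, by (A.4). By duality in $L^2$,

$$
\mathbb E\Big[\mathbb E\big(\mathcal I(\xi\mathbf 1_{\rm light})\mid\mathcal G_n\big)^2\Big]\le\sum_{A\subset J,\ \#A\ge2}\sigma^{-\#A}\Big(\int_{\text{light},\,A\subset S}\xi\,d\mu\Big)^2 .
$$

While its count is at most $n^\delta$, an existing tie joins a given paper in $J$ with conditional probability at most $q=(K+1)n^{2\delta-1}$. So if $\#A=r$, then $\mu(\text{light},A\subset S)\le c_{\min A}\,q^{r-1}\le Cq^{r-1}$. A light tie has at most $n^{r\delta}$ subsets of size $r$. The Cauchy–Schwarz inequality and (A.4) now bound the last sum by

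$$
\frac Cn\sum_{r\ge2}\sigma^{-r}n^{r\delta}q^{r-1}\le\frac Cn\,\sigma^{-2}n^{2\delta}q\le Cn^{-2+(2K_1+4)\delta}=Cn^{-3/2},
$$

where we used $qn^\delta/\sigma\to0$. This proves (4.1).

*Proof of (4.2).* For a law $\rho$ on the non-negative integers and $y\in[K^{-1},C]$, dropping the entropy of $\rho$ gives

$$
\mathrm{KL}(\rho\,\|\,\mathsf{Poisson}(y))\le C\Big(1+\sum_xx^2\rho(x)\Big).\tag{A.6}
$$

If $\rho$ has mean $\bar\rho$, then for every $y>0$,

$$
0\le\mathrm{KL}(\rho\,\|\,\mathsf{Poisson}(y))-\mathrm{KL}(\rho\,\|\,\mathsf{Poisson}(\bar\rho))=\bar\rho\log\frac{\bar\rho}y-\bar\rho+y\le\frac{(\bar\rho-y)^2}y.
$$

Also $|\hat\ell_n-(g\vee K^{-1})|\le|\hat\ell_n-g|$. In view of (4.1), it suffices to find one $\mathcal G_n$-measurable $y$ such that

$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_n\mid\mathcal G_n)\,\|\,\mathsf{Poisson}(y)\big)\le Cn^{-4/3}.\tag{A.7}
$$

By (A.6), we may again take $n$ large.

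For $r\ge2$ we have $\int p_n^r\,d\mu\le C_r\sum_{s<n}u_s(n)^r\le C_rn^{-r/2}$. Put $V=\sum_{S\in\Pi}p_n(S)^2$. The cumulant formula shows that $\mathbb E(\Lambda_n-c_n)^{2r}$ and $\mathbb EV^r$ are at most $C_rn^{-r}$. Therefore the event

$$
\Omega=\{|\Lambda_n-c_n|\le n^{-1/3},\ V\le n^{-2/3}\}
$$

has $\mathbb P(\Omega^c)\le Cn^{-3}$. Let $y$ be the conditional mean of $\Lambda_n$ given $\mathcal G_n$ and $\Omega$, with $y=c_n$ when $\mathbb P(\Omega\mid\mathcal G_n)=0$. By convexity of relative entropy, we may treat $\Omega$ and $\Omega^c$ separately. By (A.6), the latter contributes at most $C\,\mathbb E[(1+Y_n^2)\mathbf 1_{\Omega^c}]\le Cn^{-3/2}$.

Given $\mathcal G_n$ and $\Omega$, the function $e^{-yz}\mathbb E(1+z)^{Y_n}=\sum_ra_rz^r$ is an average of functions

$$
e^{(\Lambda_n-y)z}\prod_{S\in\Pi}(1+p_n(S)z)\,e^{-p_n(S)z}.
$$

Since $|(1+w)e^{-w}|\le e^{|w|^2/2}$ for complex $w$, its modulus is at most $\exp(2n^{-1/3}|z|+n^{-2/3}|z|^2/2)$. We have $a_0=1$ and $a_1=0$. Cauchy's estimate on the circle $|z|=n^{1/3}\sqrt r$ gives $|a_r|\le(e^{5/2}n^{-1/3})^rr^{-r/2}$. By Lemma B.3, the relative entropy of this conditional law is at most

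$$
\sum_{r\ge2}r!\,y^{-r}a_r^2\le\sum_{r\ge2}(Ke^5n^{-2/3})^r\le Cn^{-4/3}.
$$

This proves (A.7), and hence (4.2). The last assertion of the theorem follows from the chain rule for relative entropy with $g=\ell_n$. ∎

From now on we regard $\ell_n$ and $\ell'_n$ as affine functions of a sequence.

**Lemma A.4.** *Let $Y\sim P$ and $Y'\sim P'$ be independent, and let $\tilde Y$ be $Y$ with its first $h$ entries replaced by those of $Y'$. For all $h\le T$,*

$$
\sum_{n\le T}\mathbb E\big(\ell_n(Y)-\ell'_n(Y)\big)^2\le CD_T^2,\qquad \sum_{h<n\le T}\mathbb E\big(\ell_n(Y)-\ell'_n(\tilde Y)\big)^2\le C(1+D_T^2).
$$

*Proof.* Restrict all vectors and matrices to $[T]$. Let $\beta=(\beta_{nj})$, which is strictly lower triangular, and let $G=I-\beta$. The prediction errors are uncorrelated, so $G\Sigma G^\top$ is diagonal with entries at most $C$. Lemma A.2(b) then gives $\|G\|\le C$. Similarly $\|G'\|\le C$.

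Let $\Sigma_{<n}$ be the restriction of $\Sigma$ to $[n-1]$. The normal equations of the two models show that $\Sigma_{<n}(\beta_{n\cdot}-\beta'_{n\cdot})^\top$ consists of the first $n-1$ entries of column $n$ of $(\Sigma-\Sigma')G'^\top$. Hence $\|G-G'\|_{\rm HS}\le CD_T$. The first bound follows from

$$
\ell(Y)-\ell'(Y)=(G'-G)(Y-\mathbf c)+G'(\mathbf c-\mathbf c')
$$

and $\|\mathbf c-\mathbf c'\|\le D_T$.

For $n>h$ we have $\ell'_n(\tilde Y)-\ell'_n(Y)=\sum_{j\le h}\beta'_{nj}(Y'_j-Y_j)$. The squared means of these variables sum to at most $\|\beta'\|^2D_T^2$. By Lemmas A.2(b) and A.3, their variances are at most $Cn^{-1}(h/n)^{2\eta}$, and these sum over $n>h$ to at most $C$. ∎

### A.3. Finite changes to a career

Theorem 4.3 compares $P$ with an autoregression in one direction only. To obtain equivalence we also need a zero-one law. It rests on the fact that the distant future of a single tie cannot be detected.

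For $h\ge1$, let $Y^{>h}$ be the sequence of team sizes generated by the ties born after $h$. Let $P^{>h}$ be its law on the coordinates $n>h$.

**Lemma A.5.** *Let $\alpha=(\gamma+1/2)/2$. If $t\ge h$ and $B$ is a $(t,k)$-continuation independent of $Y^{>h}$, then*

$$
d_{\rm TV}(Y^{>h}+\mathbf 1_B,\;Y^{>h})\le Ckt^{-\alpha}.
$$

*Proof.* Observe only the coordinates up to a finite $T$. Let $\omega$ be the smallest constant for which the inequality then holds for all $t\ge h$, $k$ and $B$. The distance is zero if $t\ge T$, so $\omega\le T^\alpha$. We shall bound $\omega$ independently of $T$.

Fix an integer $M\ge2$, and let $B_1=B\cap(t,2t]$. We claim that

$$
d_{\rm TV}(Y^{>h}+\mathbf 1_{B_1},\;Y^{>h})\le(C_M+C\omega M^{-\alpha})\,kt^{-\alpha},\tag{A.8}
$$

where $C$ does not depend on $M$. We may assume $kt^{-\alpha}\le1$.

The idea is to disguise each point of $B_1$ as a new tie. For $j\in(t,2t]$, let $R_j$ be the future of an independent tie born at $j$ and conditioned not to return up to $Mt$. This is an $(Mt,1)$-continuation. Condition on $B_1$ and add the sets $R_j$, $j\in B_1$, one at a time. This changes the law of $Y^{>h}+\mathbf 1_{B_1}$ by at most

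$$
\mathbb E(\#B_1)\,\omega(Mt)^{-\alpha}\le C\omega M^{-\alpha}kt^{-\alpha}.
$$

By (A.2), ties born at $j$ that do not return up to $Mt$ have intensity at least $\sigma=K^{-1}M^{-K_1}$. By thinning, $Y^{>h}$ can be generated by drawing independent $\mathsf{Poisson}(\sigma)$ variables $\zeta_j$, taking $\zeta_j$ independent ties of this kind for each $j\in(t,2t]$, and adding an independent remainder. The same procedure applied to $\zeta+\mathbf 1_{B_1}$ generates $Y^{>h}+\mathbf 1_{B_1}+\sum_{j\in B_1}\mathbf 1_{R_j}$. It remains to bound $d_{\rm TV}(\zeta+\mathbf 1_{B_1},\zeta)$.

Put $w=kt^{1/2-\alpha}$ and $B_2=\{j\in B_1:m_{j-1}\le w\}$. By (A.1) with $r$ large,

$$
\mathbb P(B_2\ne B_1)\le\mathbb P(m_{2t}>w)\le Ct^{-\alpha}.
$$

Successive conditioning gives $\mathbb P(A\subset B_2)\le((K+1)w/t)^{\#A}$. Lemma B.2, applied to $\mathcal L(B_2)-\delta_\emptyset$, yields

$$
d_{\rm TV}(\zeta+\mathbf 1_{B_2},\zeta)^2\le\Big(1+\frac{(K+1)^2w^2}{\sigma t^2}\Big)^t-1\le C_Mk^2t^{-2\alpha}.
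$$

This proves (A.8).

Now add the blocks $B\cap(2^it,2^{i+1}t]$, $i\ge0$, in succession. Apply (A.8) to each block conditionally on the earlier ones. Since $\mathbb E\,m_{2^it}\le Ck2^{i\gamma}$, we obtain

$$
\omega\le C\,(C_M+C\omega M^{-\alpha})\sum_{i\ge0}2^{i(\gamma-\alpha)}.
$$

Choose $M$ so that the coefficient of $\omega$ on the right is at most $1/2$. Then $\omega\le C$. Letting $T\to\infty$ finishes the proof. ∎

**Lemma A.6.** *In an admissible model, every tail event has probability zero or one, and every null event is contained in a null tail event.*

*Proof.* Fix $h$ and a vector $x$ of $h$ non-negative integers. Let $O_x$ be the event that $x_j$ ties are born at each $j\le h$ and none of them returns up to $h$. It has positive probability. So the conditional law $P_x$ of $(Y_n)_{n>h}$, given $(Y_1,\ldots,Y_h)=x$, is defined. We show that $P_x$ is equivalent to $P^{>h}$ and agrees with it on tail events.

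*Step 1: adding finitely many points.* Let $P^{>h}(\mathcal E)=0$ and $j>h$. By the Mecke formula, $\mathbb P(Y^{>h}+\mathbf 1_S\in\mathcal E)=0$ for an independent tie $S$ born at $j$. This remains true if $S$ is conditioned not to return up to $t$. Lemma A.5 then gives $\mathbb P(Y^{>h}+\mathbf 1_{\{j\}}\in\mathcal E)\le Ct^{-\alpha}$ for all $t\ge j$, so this probability is zero. By iteration, $\mathcal L(Y^{>h}+y)\ll P^{>h}$ for every finitely supported non-negative integer vector $y$.

*Step 2: $P_x\ll P^{>h}$.* Condition on the histories up to $h$ of the finitely many ties born by then. The future team sizes are $Y^{>h}$ plus finitely many independent continuations. Delete the points of these continuations after $t$. By Lemma A.5 and (A.1), this changes the law by $O(t^{\gamma-\alpha})$, which tends to zero. The truncated law is absolutely continuous with respect to $P^{>h}$ by Step 1. It also agrees with $P^{>h}$ on tail events, which are unaffected by finite changes. Both properties pass to the limit, and hence to $P_x$.

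*Step 3: $P^{>h}\ll P_x$.* Condition on $O_x$ and on no tie born by $h$ returning up to $t$. This event has positive probability, so the resulting law of the future is absolutely continuous with respect to $P_x$. By Lemma A.5, it converges to $P^{>h}$ in total variation as $t\to\infty$.

A tail event thus has the same probability under every $P_x$. It is independent of $Y_1,\ldots,Y_h$ for every $h$, and so is trivial. If $P(\mathcal E)=0$, then each section $\{y:(x,y)\in\mathcal E\}$ is $P_x$-null, and hence null under every $P_{x'}$. Taking the countable union over $h$ and $x$, we see that the sequences that eventually agree with a member of $\mathcal E$ form a null tail event. ∎

### A.4. The dichotomy

We use Pinsker's inequality and the elementary bound

$$
\mathrm{KL}(R\,\|\,R')\ge R(\mathcal E)\log\big(1/R'(\mathcal E)\big)-\log2 .
$$

*Proof of Theorem 4.1.* We first construct the test. On $[T]$, let $a=\mathbf c-\mathbf c'$ and let $\Delta$ be the off-diagonal part of $\Sigma-\Sigma'$. Then $D_T^2=\|a\|^2+\|\Delta\|_{\rm HS}^2$. Suppose $D_T\ge1$.

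If $\|a\|^2>\|\Delta\|_{\rm HS}/2$, then $\|a\|^2\ge D_T/3$. The two means of $a^\top Y$ differ by $\|a\|^2$, and its two variances are at most $C\|a\|^2$.

Otherwise $\|\Delta\|_{\rm HS}\ge D_T/2$. The two means of $(Y-\mathbf c)^\top\Delta(Y-\mathbf c)$ differ by

$$
\|\Delta\|_{\rm HS}^2-a^\top\Delta a\ge\|\Delta\|_{\rm HS}^2/2 .
$$

By Lemma A.2, its two variances are at most $C\|\Delta\|_{\rm HS}^2(1+\|a\|^2)\le C\|\Delta\|_{\rm HS}^3$.

In either case, Chebyshev's inequality gives a test with total error at most $C/D_T$. In particular, $D_\infty=\infty$ implies singularity.

Now let $D_\infty<\infty$, and suppose that $P\not\ll P'$. By Lemma A.6 there is a tail event $\mathcal E$ with $P'(\mathcal E)=0$ and $P(\mathcal E)=1$. Let $Q'_h$ be the law that follows $P'$ for $h$ steps, and afterwards has Poisson conditional laws with means $\ell'_n\vee K^{-1}$. By (4.2) and the chain rule,

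$$
\mathrm{KL}(P'\,\|\,Q'_h)\le Ch^{-\varepsilon}.
$$

Hence $Q'_h(\mathcal E)\to0$ as $h\to\infty$.

Consider triples $(x,x',y)$, where $x$ and $x'$ are pasts of length $h$ and $y$ is a future. Define two laws for them.

- Under $R$, we have $(x,y)\sim P$, and $x'$ is an independent past drawn from $P'$.
- Under $R'$, we have $(x',y)\sim Q'_h$, and $x$ is an independent past drawn from $P$.

The pair $(x,x')$ has the same law in both cases. Apply the chain rule, use (4.2) for each fixed $x'$ with $g=\ell'_n(x',y)$, and then apply Lemma A.4. This gives

$$
\mathrm{KL}(R\,\|\,R')\le C(1+D_\infty^2),
$$

uniformly in $h$. The event $\mathcal E$ depends only on $y$, and $R(\mathcal E)=1$. Therefore $Q'_h(\mathcal E)=R'(\mathcal E)\ge e^{-C(1+D_\infty^2)}$ for every $h$, a contradiction. So $P\ll P'$, and by symmetry the laws are equivalent. ∎

*Proof of Theorem 4.2.* By the test in Theorem 4.1 and passage to subsequences, it suffices to show that bounded $D_T$ implies contiguity. Denote the two laws at stage $T$ by $P_T$ and $P'_T$. Let $\mathcal E_T\in\sigma(Y_1,\ldots,Y_T)$ satisfy $P'_T(\mathcal E_T)\to0$, and suppose that $P_T(\mathcal E_T)$ stays away from zero along a subsequence.

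The parameters allowed by (2.1) form a countable product of compact intervals. Along a further subsequence they converge to those of admissible models with laws $P_*$ and $P'_*$. For fixed $h$, the laws of the first $h$ team sizes converge in total variation, and their covariances converge. By Fatou's lemma and Theorem 4.1, $P_*$ and $P'_*$ are equivalent.

Let $g_{T,h}(x)$ be the probability of $\mathcal E_T$ when the Poisson autoregression associated with $P'_T$ is started from a past $x$ of length $h$. By (4.2) and Pinsker's inequality,

$$
\limsup_T\int g_{T,h}\,dP'_*=\limsup_T\int g_{T,h}\,dP'_T\le Ch^{-\varepsilon/2}.
$$

Since $P_*\ll P'_*$ and $0\le g_{T,h}\le1$, it follows that

$$
\lim_{h\to\infty}\limsup_T\int g_{T,h}\,dP_T=\lim_{h\to\infty}\limsup_T\int g_{T,h}\,dP_*=0 .
$$

But $\int g_{T,h}\,dP_T=Q(\mathcal E_T)$, where $Q$ follows $P_T$ for $h$ steps and then the autoregression of $P'_T$. On the first $T$ coordinates, (4.2) and Lemma A.4 give $\mathrm{KL}(P_T\,\|\,Q)\le C(1+D_T^2)$. Thus $Q(\mathcal E_T)$ is bounded away from zero, uniformly in $h$ and $T$. This is a contradiction. ∎

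*Proof of the example in Section 4.1.* In the first model, only ties containing both $1$ and $2$ ever return. With positive probability there are no such ties. Given this event, the $Y_n$ are independent Poisson variables, with mean $3/4$ for $n=1$ and mean $1$ afterwards. Hence $P'\ll P$.

Let $V_n$ be the total count of the ties containing both $1$ and $2$. For $n\ge3$, the increment $V_n-V_{n-1}$ has conditional mean $V_{n-1}/(2n)$, and its conditional variance is no larger. So $V_n/\prod_{i\le n}(1+1/(2i))$, $n\ge2$, is a martingale bounded in $L^2$. It follows that $V_n/\sqrt n\to V$ almost surely, with $\mathbb EV>0$.

For $n\ge3$ we have $Y_n=V_n-V_{n-1}+\zeta_n$, with independent $\mathsf{Poisson}(1)$ variables $\zeta_n$. Summation by parts and Kolmogorov's strong law give

$$
\frac1{\log T}\sum_{n\le T}\frac{Y_n-1}{\sqrt n}\to\frac V2\qquad P\text{-almost surely}.
$$

Under $P'$ the limit is zero. Therefore $P\not\ll P'$. ∎

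### A.5. Scale-invariant rules

Choose $\gamma$ and $K$ so that the model is admissible and $f(k)\le\gamma k+K$. Then

$$
\pi_k\le\exp\Big(-\sum_{j<k}\frac1{\gamma j+K+1}\Big)\le Ck^{-1/\gamma},
$$

so $\sum_kk^{1+\varepsilon}\pi_k<\infty$. The computation in Lemma A.1, carried out in continuous time, gives $\mathbb E_kZ_u^2\le Ck^2e^{2\gamma u}$. Thus $\psi$ is finite, and it is continuous by dominated convergence.

**Lemma A.7.** *For a rule, set $\Sigma^\circ_{nn}=c$ and $\Sigma^\circ_{jn}=\Sigma^\circ_{nj}=cn^{-1}\psi(\log(n/j))$ for $j<n$. Then*

$$
|c_n-c|\le Cn^{\gamma-1},\qquad|\Sigma_{jn}-\Sigma^\circ_{jn}|\le Cj^{-\varepsilon}u_j(n)\quad(j<n).
$$

*In particular, $\|\Sigma-\Sigma^\circ\|_{\rm HS}\le C$.*

*Proof.* Let $y_n(k)$ be the expected number of ties with $m_n=k$, and let $\nu_n(k)$ be the expected number of these that contain $n$. Both vanish for $k>n$. We have $\nu_n(1)=b$ and

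$$
\nu_n(k+1)=\frac{f(k)\,y_{n-1}(k)}{n+\tau},\qquad y_n(k)=\Big(1-\frac{f(k)}{n+\tau}\Big)y_{n-1}(k)+\nu_n(k).
$$

Put $\rho_k=\pi_k-\pi_{k+1}$, so that $f(k)\rho_k=\pi_{k+1}$. The same recursion is solved by $y_n^*(k)=b(n+1+\tau)\rho_k$ and $\nu^*(k)=b\pi_k$.

Let $e_n(k)=y_n^*(k)-y_n(k)$ for $k\le n$, and $e_n(k)=0$ otherwise. Then $e_n$ is obtained from $e_{n-1}$ by one step of the count chain, followed by the addition of mass $b\rho_n(n+\tau-f(n))\in[0,Cn\rho_n]$ at the state $n$. Hence $e_n\ge0$, and by (A.1),

$$
\sum_kk\,e_n(k)\le C\sum_{j\le n}j^2\rho_j(n/j)^\gamma\le Cn^\gamma .
$$

Here we used $\sum_jj^2\rho_j\le2\sum_jj\pi_j$. For $2\le k\le n$, the difference $b\pi_k-\nu_n(k)$ equals $f(k-1)e_{n-1}(k-1)/(n+\tau)$. Also $\sum_{k>n}\pi_k\le C/n$. Consequently

$$
0\le\nu_n(k)\le b\pi_k,\qquad c-c_n=\sum_k\big(b\pi_k-\nu_n(k)\big)\le Cn^{\gamma-1}.\tag{A.9}
$$

Next, for $j<n$,

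$$
(n+\tau)\Sigma_{jn}=\sum_k\nu_j(k)\,\mathbb E\big(f(m_{n-1})\mid m_j=k\big).
$$

Starting from $m_j=Z_0=k$, couple $m_i$ with $Z_{\log(i/j)}$ step by step. From a common state $x$, their transition laws at step $i$ differ by at most $Cx^2/i^2$ in total variation. By (A.1), the coupling ever fails with probability at most

$$
Ck^2\sum_{i>j}i^{-2}(i/j)^{2\gamma}\le Ck^2/j .
$$

The probability that $Z$ jumps between $\log((n-1)/j)$ and $\log(n/j)$ is at most $Ck/j$. The Cauchy–Schwarz inequality therefore gives

$$
\big|\mathbb E(f(m_{n-1})\mid m_j=k)-\mathbb E_kf(Z_{\log(n/j)})\big|\le Ck(n/j)^\gamma\min\{1,kj^{-1/2}\}.
$$

It follows that

$$
\big|(n+\tau)\Sigma_{jn}-c\,\psi(\log(n/j))\big|\le C(n/j)^\gamma\sum_kk\Big[\pi_k\min\{1,kj^{-1/2}\}+b\pi_k-\nu_j(k)\Big].
$$

Splitting at $k=j^{1/4}$ and using (A.9) shows that the sum is $O(j^{-\varepsilon})$. Replacing $n+\tau$ by $n$ adds an error of at most $Cu_j(n)/n$ to the estimate for $\Sigma_{jn}$. The last assertion holds because $\sum_{n>j}u_j(n)^2\le C/j$ and $2\gamma-2<-1$. ∎

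*Proof of Theorem 4.4.* By Lemma A.7, $D_\infty$ is finite if and only if $\|\Sigma^\circ-\Sigma'^\circ\|_{\rm HS}$ is finite. This norm is zero if $(c,\psi)=(c',\psi')$. If $c\ne c'$, the diagonal makes it infinite. If $c=c'$ and $\psi\ne\psi'$, then $|\psi-\psi'|$ is bounded away from zero on an interval. The entries $(j,n)$ with $j<n$ then contribute at least a constant times $1/n$ to the squared norm, for every large $n$. Theorem 4.1 completes the proof. ∎

*Proof of Theorem 4.5.* Let $f\in\mathcal F_d$. For $k>d$,

$$
(1-\kappa+f(k+1))\,\pi_{k+1}=f(k)\,\pi_k .
$$

Summing this identity over $k>d$, first as it stands and then after multiplication by $f(k+1)$, gives

$$
\sum_{k>d}\pi_k=\pi_{d+1}\frac{1-\kappa+\phi}{1-\kappa},\qquad\sum_{k>d}f(k)\pi_k=\pi_{d+1}\frac{\phi(1-\kappa+\phi)}{1-2\kappa}.\tag{A.10}
$$

The boundary terms vanish because $k^2\pi_k\to0$.

For $k>d$ we have $\mathbb E_kf(Z_u)=f(k)e^{\kappa u}$. Together with conditioning on the first jump, this shows that the functions (2.2) are the Laplace transforms of $u\mapsto\mathbb E_kf(Z_u)$. Hence $H=\sum_k\pi_kH_k/\sum_k\pi_k$ is a rational function that vanishes at infinity. Its poles are simple and lie among $\kappa,-f(1),\ldots,-f(d)$. By (2.2), the residue at $-f(j)$ is $r_j/\sum_k\pi_k$. The residue at $\kappa$ is positive, because the term $k=d+1$ alone makes $\psi(u)$ at least a positive multiple of $e^{\kappa u}$.

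(a) The first bracket in (2.3) is a rational function of the parameters. Its terms alternate in sign, and the ratio of the modulus of term $k$ to that of term $k+1$ is $(1+f(k))/(f(j)-f(k))$. These ratios exceed one when $f(j)<1+2f(1)$, so the bracket is not identically zero. The second bracket is a non-constant affine function of $\phi$. Thus almost every $f$ is regular.

For regular $f$, the poles of $H$ determine $d$, $\kappa$ and $f(1),\ldots,f(d)$. If $d=0$, then (A.10) shows that the residue at $\kappa$ is $\phi(1-\kappa)/(1-2\kappa)$. If $d\ge1$, the residue at $-f(d)$ is a known non-zero multiple of

$$
\frac{1-\phi/(f(d)+\kappa)}{\sum_{k\le d+1}\pi_k+\pi_{d+1}\phi/(1-\kappa)} .
$$

In both cases the expression has a non-vanishing derivative in $\phi$, so $\phi$ is determined as well.

(b) The function $f'$ belongs to $\mathcal F_2$. For $j=2$, the first bracket in (2.3) is $-\frac a{1+a}+\frac a{1+a}=0$. For $j=1$, the second bracket is

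$$
1+\frac{1+2a}{1+a}\Big(1-\frac{2+3a}{1+2a}\Big)=0 .
$$

So the return curve $\psi_a$ of $f'$ satisfies $\psi_a(u)=\psi_a(0)e^{\kappa u}$. The return curve of $f$ has the same form. By (A.10), $\psi_a(0)$ is continuous in $a$ and tends to zero as $a\downarrow0$. Also $\psi_a(0)\ge\min_kf'(k)=a$. We can therefore choose $a$ so that the two curves coincide, and then $b'$ so that $c'=c$. Theorem 4.4 gives equivalence. Finally, $\kappa<1/2$ implies $f'(3)<1+3a/2<f'(2)$. ∎

*Proof of Theorem 4.6.* The constants $\gamma$ and $K$ can be chosen uniformly on $\Theta$.

*Upper bound.* We first show that

$$
\|\Phi(\theta)-\Phi(\theta')\|\ge\|\theta-\theta'\|/C\qquad(\theta,\theta'\in\Theta).\tag{A.11}
$$

A difference of two transforms $H$ is a rational function whose numerator has degree at most $2d+1$. So is any directional derivative of $H$ with respect to $\theta$. If either vanishes at $1,\ldots,2d+2$, it vanishes identically.

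For a difference, Theorem 4.5(a) then determines $f$, and $c$ determines $b$. So $\Phi$ is injective. For a derivative, the double poles and the non-vanishing of the residues force the increments of $\kappa,f(1),\ldots,f(d)$ to be zero. The residue used in the proof of Theorem 4.5(a) then forces the increment of $\phi$ to be zero, and the coordinate $c$ does the same for $b$. Thus $\Phi$ is a smooth injective map with injective derivative on a compact ball, which gives (A.11).

Fix $z\in[2d+2]$. Let $\Delta$ be the symmetric matrix on $[T]$ with zero diagonal and $\Delta_{jn}=j^{z-1}n^{-z}/2$ for $j<n$. Then $\|\Delta\|\le C$ by Lemma B.1, and $\|\Delta\|_{\rm HS}^2\le C\log T$. Lemmas A.2(b) and A.7 give $\|\mathbf c-c\mathbf 1\|\le C$ and $\mathbb E(\bar Y-c)^2\le C/T$. Write

$$
Y-\bar Y\mathbf 1=(Y-\mathbf c)+(\mathbf c-c\mathbf 1)+(c-\bar Y)\mathbf 1 .
$$

Expanding the quadratic form and using these bounds, we obtain

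$$
\mathbb E\big|\hat W_z\log T-(Y-\mathbf c)^\top\Delta(Y-\mathbf c)\big|\le C .
$$

By Lemma A.2(c), the centred quadratic form has standard deviation $O(\sqrt{\log T})$. By Lemma A.7, its mean is $\operatorname{tr}(\Delta\Sigma^\circ)+O(\sqrt{\log T})$. The function $\psi(\log(1/x))$ is a linear combination of $x^{-\kappa},x^{f(1)},\ldots,x^{f(d)}$ with bounded coefficients. Comparing sums with integrals,

$$
\operatorname{tr}(\Delta\Sigma^\circ)=\sum_{n\le T}\frac c{n^2}\sum_{j<n}\Big(\frac jn\Big)^{z-1}\psi\Big(\log\frac nj\Big)=\sum_{n\le T}\frac cn\big(H(z)+O(n^{\gamma-1})\big)=cH(z)\log T+O(1).
$$

So $\mathbb E|\hat W_z-cH(z)|\le C/\sqrt{\log T}$. The definition of $\hat\theta$ and (A.11) give the upper bound.

*Lower bound.* Let $\theta$ be the centre of $\Theta$. Obtain $\theta_T$ by increasing $\vartheta$ by $(\log T)^{-1/2}$ and adjusting $b$ so that $c$ is unchanged. For large $T$ we have $\theta_T\in\Theta$. The poles and residues of $H$ are smooth in $\theta$, so

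$$
|\psi_{\theta_T}(u)-\psi_\theta(u)|\le C(\log T)^{-1/2}(1+u)e^{\gamma u}.
$$

By Lemma A.7,

$$
D_T^2\le C+\frac C{\log T}\sum_{n\le T}\frac1{n^2}\sum_{j<n}\Big(1+\log\frac nj\Big)^2\Big(\frac nj\Big)^{2\gamma}\le C .
$$

By Theorem 4.2, the two sequences of laws are contiguous, so their total variation distance $d_{\rm TV}$ stays away from one. For any estimator, the sum of its risks at $\theta$ and $\theta_T$ is at least $(\log T)^{-1/2}(1-d_{\rm TV})$. This gives the lower bound. ∎

## Appendix B. Technical lemmas

The first lemma is a form of Hardy's inequality.

**Lemma B.1.** *For $0<\gamma<1/2$, every integer $M\ge1$ and every $a\in\ell^2$,*

$$
\sum_{s\ge1}\Big(\sum_{n>Ms}u_{Ms}(n)|a_n|\Big)^2\le\frac{C_\gamma}M\|a\|^2 .
$$

*Proof.* Comparison with integrals gives

$$
\sum_{n>Ms}u_{Ms}(n)\,n^{-1/2}\le C_\gamma(Ms)^{-1/2},\qquad\sum_{s<n/M}u_{Ms}(n)\,(Ms)^{-1/2}\le\frac{C_\gamma}M\,n^{-1/2}.
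$$

By the first bound and the Cauchy–Schwarz inequality, the $s$-th term is at most $C_\gamma(Ms)^{-1/2}\sum_{n>Ms}u_{Ms}(n)\,n^{1/2}a_n^2$. Sum over $s$ and apply the second bound. ∎

**Lemma B.2.** *Let $J$ be a finite set of coordinates. Suppose that $Y=X+\zeta$, where the $\zeta_j$, $j\in J$, are independent $\mathsf{Poisson}(\sigma)$ variables, $\zeta$ vanishes outside $J$, and $X$ is independent of $\zeta$. For every finite signed measure $\nu$ on the subsets of $J$ and every bounded $g$,*

$$
\Big(\int\mathbb E\,g(Y+\mathbf 1_B)\,\nu(dB)\Big)^2\le\mathbb E\big[g(Y)^2\big]\sum_{A\subset J}\sigma^{-\#A}\,\nu\{B:B\supset A\}^2 .
$$

*Proof.* The products $\chi_A=\prod_{j\in A}(\zeta_j/\sigma-1)$ of first Charlier polynomials are orthogonal, with $\mathbb E\chi_A^2=\sigma^{-\#A}$. The Poisson size-bias identity gives

$$
\mathbb E\,g(Y+\mathbf 1_B)=\mathbb E\Big[g(Y)\prod_{j\in B}\frac{\zeta_j}\sigma\Big]=\sum_{A\subset B}\mathbb E\big[g(Y)\chi_A\big].
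$$

Integrate against $\nu$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma B.3.** *Let $\rho$ be a law on the non-negative integers and let $y>0$. Suppose that*

$$
e^{-yz}\sum_x\rho(x)(1+z)^x=\sum_{r\ge0}a_rz^r
$$

*is entire and is $O(e^{w|z|^2})$ for some $w<y/2$. Then*

$$
\mathrm{KL}(\rho\,\|\,\mathsf{Poisson}(y))\le\chi^2(\rho\,\|\,\mathsf{Poisson}(y))=\sum_{r\ge1}r!\,y^{-r}a_r^2 .
$$

*Proof.* The equality is the Charlier–Parseval identity (Zacharovas and Hwang, 2010, Proposition 2.2). The inequality follows from $\log x\le x-1$. ∎
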